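# Tight Bounds for Error-Tolerant Learning of Set Partitions with a Spanning Oracle in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the exact recovery of a partition of $n$ elements into a known number $k$ of clusters. A query asks whether a set meets every cluster, and up to $\ell$ answers may be adversarially wrong. For every fixed $k$, every fixed number of rounds $r$, and every $\ell$, we determine the randomized query complexity up to a polylogarithmic factor. Without errors and for $k\ge4$, a near-linear number of queries suffices if and only if $r\ge 1+\sqrt{k-3}$. Correcting errors by repeating queries is optimal for all $\ell$, up to logarithms, if and only if $k\ge (r-1)^2+2$. The largest tolerable fraction of errors is $n^{-\Theta(1/r+k/r^2)}$, and we compute its exponent exactly. Finally, for all $k\le\sqrt n$, we determine the order of the number of rounds needed by error-free algorithms with polynomially many queries.

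## 1 Introduction

Many experiments test a pool of objects at once. If a reaction needs one ingredient of each of several unknown types, then running it on a pool reveals a single bit: whether all the types are present. Such experiments are run in batches, and some of them give wrong results. It is natural to ask how the number of experiments needed to identify the types depends on the number of batches and the number of errors.

DePavia, Medrano Martín del Campo and Tani [8] studied the exact recovery of a partition $\mathcal C$ of a finite set $V$ from an oracle that errs at most $\ell$ times. Their main subject is the same-cluster oracle, but they also propose several binary oracles on subsets $S\subseteq V$. Two of these are
$$
\zeta(S)=1\iff S\text{ meets every cluster},\qquad \gamma(S)=1\iff S\text{ contains some cluster}.
$$
The two are equivalent, since $\gamma(S)=1-\zeta(V\setminus S)$. We call $\zeta$ the *spanning oracle*.

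For any binary oracle and known $k$, they show that a non-adaptive algorithm tolerating a fraction $\varphi$ of wrong answers needs $\Omega(n\log k/(1-H_2(\varphi)))$ queries, where $H_2$ is the binary entropy [8, Lemma 11]. They ask for upper bounds to complement this result for the oracles they propose.

We answer this question for $\zeta$ and $\gamma$, for randomized algorithms with any fixed numbers of clusters and rounds. With few rounds, the answer is far above the coding bound. One round requires $(\ell+1)n^{k-1}$ queries up to logarithmic factors, and no constant number of rounds tolerates a constant fraction of errors.

Two obstacles cause this. First, small clusters hide large ones, because a random set that meets several small clusters almost always meets the large clusters too. Second, a faulty oracle can leave some elements uncertain, and each round shrinks their number by only a limited factor. Our lower bound combines the two obstacles, and our algorithm matches it.

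### 1.1 Background and Related Results

**Rounds and errors in partition learning.** For adaptive same-cluster queries, the authors of [8] later found the optimal order of the query complexity with errors [9]. Without errors, Black, Mazumdar and Saha [3] determined the deterministic trade-off between rounds and queries. Chakrabarty, Dudeja and Saulpic [6] showed that three randomized rounds give $O(nk\log n)$ queries for known $k$. If a query returns the *number* of clusters that a set meets, one round with a near-linear number of queries suffices [2]. For the spanning oracle, we show that the number of rounds must grow with $k$.

**Hypermatchings and matroids.** The oracle $\gamma$ is the edge-detecting oracle of a hypergraph with disjoint edges. Balkanski, Hanguir and Wang [1] learn such hypergraphs with $O(n\log^5n)$ queries in $O(\log^3n)$ rounds, or with polynomially many queries in $O(\log n)$ rounds. They prove that polynomially many queries require $\Omega(\log\log n)$ rounds.

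The oracle $\gamma$ also tests dependence in a disjoint union of cycles. Khanna, Putterman and Song [11] show that finding a basis of a graphic matroid with polynomially many independence queries takes $\Theta(\log n)$ rounds. These results allow no errors and do not bound the number of edges or cycles.

Hard instances that are revealed one layer per round go back to Karp, Upfal and Wigderson [10] and are also used in [1]. We use that idea. Our *keys* are the complements of the sets containing a unique edge that are used in [1].

**Group testing and transversals.** In the concomitant group testing of Bui and Scarlett [4], a test is positive when it meets each of several disjoint hidden sets. They mainly treat two hidden sets. Bujtás and Tuza [5] determine asymptotically the smallest family of $k$-sets containing a transversal of every $k$-partition. Its size has order $n^{k-1}$ for fixed $k$, the same power as in our one-round bound. Our algorithm uses isolation by subsampling, in the spirit of Valiant and Vazirani [12], and approximate group testing under adversarial noise, as studied by Cheraghchi [7].

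### 1.2 Our Results

Let $q_r(n,k,\ell)$ be the number of queries that a randomized $r$-round algorithm needs to recover a $k$-partition from an $\ell$-faulty spanning oracle, with $k$ known. Throughout, we write
$$
L=\ell+1,\qquad \lambda=\min\{1,\log_n L\}.
$$

A *profile* is a tuple of integers $(m_1,\dots,m_j)$ with sum $k-2$, where $1\le j\le r$, $m_1,\dots,m_{j-1}\ge1$ and $m_j\ge0$. Put
$$
h=\sum_{i<j}\frac1{m_i},\qquad t=r-j.
$$
A number $c\ge0$ is *feasible* for the profile if
$$
ch\le1,\qquad ct\le1,\qquad c+\min\{ct,\lambda\}\le 1+m_j(1-ch). \tag{1}
$$
Let $\theta=\theta(k,r,\lambda)$ be the maximum of $1-\lambda$ and all numbers feasible for some profile. Then $\theta\le k-1$. Also $\theta\ge1/r$, because $1/r$ is feasible for the profile $(k-2)$.

**Theorem 1.** *Fix $k\ge2$ and $r\ge1$. For all sufficiently large $n$ and all $\ell\ge0$,*
$$
\Omega_k\big(Ln^{\theta}\big)\ \le\ q_r(n,k,\ell)\ \le\ O_{k,r}\big(Ln^{\theta}\log^6n\big).
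$$
*In the lower bound, the constant and the threshold for $n$ depend only on $k$. The algorithm for the upper bound never outputs a wrong partition, and reports failure with probability at most $1/n$.*

The theorem counts queries only, and we do not bound running time. Table 1 lists the first cases.

| | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $k=2$ | $Ln$ | $n+Ln^{1/2}$ | $n+Ln^{1/3}$ |
| $k=3$ | $Ln^2$ | $Ln$ | $n+Ln^{1/2}$ |
| $k=4$ | $Ln^3$ | $Ln$ | $L^{1/2}n+Ln^{2/3}$ |
| $k=5$ | $Ln^4$ | $Ln^{4/3}$ | $\min\{Ln,\,L^{1/3}n^{4/3}\}+Ln^{4/5}$ |
| $k=6$ | $Ln^5$ | $Ln^{3/2}$ | $Ln$ |

*Table 1: The value of $q_r(n,k,\ell)$ up to logarithmic factors.*

Say that a fraction $\varphi$ of errors is *tolerable* in $r$ rounds if $q_r(n,k,\lfloor\varphi q\rfloor)\le q$ for some $q$. The notation $\tilde\Theta$ hides powers of $\log n$ and factors depending on $k$ and $r$.

**Corollary 2.** *Fix $k\ge2$ and $r\ge1$.*

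*(a) Without errors, the exponent is*
$$
\theta(k,r,0)=\max\left\{1,\ \max\frac{1+1/m_r}{1/m_1+\dots+1/m_r}\right\}=\Theta\!\left(1+\frac k{r^2}\right).
$$
*The inner maximum is over positive integers $m_1,\dots,m_r$ with sum $k-2$, if any exist. For $k\ge4$, the exponent is $1$ if and only if $r\ge1+\sqrt{k-3}$.*

*(b) If $k\ge(r-1)^2+2$, then repeating each query of the best error-free $r$-round algorithm $2\ell+1$ times is optimal for every $\ell$, up to logarithmic factors. Otherwise, repetition loses a power of $n$ whenever $\ell\ge n$.*

*(c) The supremum of the tolerable fractions is $\tilde\Theta(n^{-\theta(k,r,1)})$. Here $\theta(k,r,1)=\Theta(1/r+k/r^2)$ and $\theta(k,1,1)=k-1$. For fixed $k$, tolerating a positive constant fraction requires $\Omega(\log n)$ rounds.*

Our last result lets $k$ grow. Put
$$
r^*=\min\left\{\sqrt k,\ \frac{\log n}{\log(2\log_kn)}\right\}.
$$

**Theorem 3.** *Let $n$ be sufficiently large, $2\le k\le\sqrt n$ and $\ell\ge0$.*

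*(a) With $\lfloor r^*\rfloor+2$ rounds, $Ln^{O(1)}$ queries suffice.*

*(b) For every $b\ge1$ there is $\varepsilon=\varepsilon(b)>0$ such that $q_r(n,k,\ell)\ge Ln^b$ whenever $r\le\varepsilon r^*$.*

For $k=n^{\Omega(1)}$ this is the $\Theta(\log n)$ behavior familiar from [1, 11]. The contribution of Theorem 3 is the dependence on $k$.

Sections 3 and 4 prove the two halves of Theorem 1, and Section 5 proves Theorem 3. Corollary 2 is derived in Appendix A.

## 2 Technical Preliminaries

**The model.** Let $V=[n]$. A $k$-partition has exactly $k$ nonempty clusters. An $r$-round algorithm submits $r$ batches of queries, each depending on the answers to earlier batches. Repeated queries are counted with multiplicity.

The partition $\mathcal C$ is fixed in advance. An $\ell$-faulty oracle sees each whole batch before answering it, and gives at most $\ell$ wrong answers in total. We define $q_r(n,k,\ell)$ as the least $q$ for which some algorithm always makes at most $q$ queries and outputs $\mathcal C$ with probability at least $2/3$, for every $\mathcal C$ and every such oracle.

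**Keys and survivors.** A set $W$ is a *key* for a cluster $C$ if it misses $C$ and meets every other cluster. In that case $\zeta(W\cup X)=1$ exactly when $X$ meets $C$.

A *survivor* is a $k$-partition that contradicts at most $\ell$ of the answers received so far. The hidden partition always survives. For any survivor $\mathcal D$, the functions $\zeta_{\mathcal D}$ and $\zeta_{\mathcal C}$ differ on at most $2\ell$ of the submitted queries.

**Rare and frequent symbols.** For an integer $m\ge1$ and a real $\rho>0$, write $\binom{m+\rho}{m}=\prod_{i=1}^m(1+\rho/i)$. The following bound does not depend on the number of samples, so it will apply to queries of every size.

**Lemma 4.** *Draw a fixed number of independent samples from a distribution in which $m$ specified symbols have probability $p>0$ each, and another symbol $\ast$ has probability at least $\rho p$. The probability that all $m$ symbols appear and $\ast$ does not is at most $\binom{m+\rho}{m}^{-1}\le m!\,\rho^{-m}$.*

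*Proof.* Extend the samples to an infinite sequence. The event implies that all $m$ symbols appear before the first $\ast$. While $i$ of them are still missing, one of those appears before $\ast$ with probability at most $ip/(ip+\rho p)$. Multiply over $i=1,\dots,m$. ∎

## 3 A Layered Responder Strategy

Put $A=4\ln(100k)$ and $N=n/(2kA)$, and assume $N\ge1$. We give the elements independent, identically distributed labels in $[k]$, where each label has probability at least $A/n$. All labels are then used with probability at least $1-ke^{-A}\ge0.99$. For any labeling, we set $\zeta(S)=1$ if all $k$ labels appear in $S$, and $\zeta(S)=0$ otherwise.

A *script* is a responder strategy that *exposes* some information about the labeling in each round, possibly using coins of its own. Its answers must be determined by the information exposed so far. The next queries of a deterministic algorithm are then determined by that information too.

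**Lemma 5.** *Suppose a script has the following properties against every deterministic $r$-round algorithm with at most $q$ queries.*

1. *The expected number of wrong answers is at most $L/100$.*
2. *With probability at least $0.95$, the set $U$ of elements with unexposed labels is nonempty at the end. Given the exposed information, the labels on $U$ are independent and uniform over two values.*

*Then $q_r(n,k,\ell)>q$.*

*Proof.* Call a run successful if all labels are used and the output is the induced partition. Condition on the exposed information, which fixes the output, and suppose $x\in U$. Switching the label of $x$ pairs off the remaining labelings. The two labelings in a pair cannot induce the same $k$-partition. So a run against the script succeeds with probability at most $0.5+0.05$.

Let the oracle follow the script until it would give its $(\ell+1)$st wrong answer, and answer truthfully from then on. By Markov's inequality it departs from the script with probability at most $0.01$. Thus every algorithm with at most $q$ queries, deterministic or randomized, succeeds with probability at most $0.56$. A correct algorithm would succeed with probability at least $0.99\cdot\frac23=0.66$. ∎

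### 3.1 Lower Bound on $q_r(n,k,\ell)$

There are at least $k^{n-k}$ partitions into $k$ clusters, and a deterministic algorithm with $q$ queries has at most $2^q$ outputs. Averaging gives $q_r(n,k,\ell)=\Omega(n)$ for large $n$. This proves the lower bound of Theorem 1 when $\theta=1-\lambda$, since then $Ln^\theta=n$. The next lemma proves it in all other cases.

**Lemma 6.** *If $c>0$ is feasible for some profile and $n$ is sufficiently large in terms of $k$, then $q_r(n,k,\ell)=\Omega_k(Ln^c)$.*

*Proof.* Since $c\le k-1$, we have $N^c=\Omega_k(n^c)$. It therefore suffices to verify the hypotheses of Lemma 5 for $q\le\varepsilon LN^c$, with $\varepsilon=\varepsilon(k)$ small. Write $y=m_j(1-ch)$.

**The labeling.** Split the labels into layers $1,\dots,j$, with $m_i$ labels in layer $i$, and two *top* labels. Each label in layer $i$ has probability $p_i$, where
$$
p_1=\frac An=\frac1{2kN},\qquad p_{i+1}=N^{c/m_i}\,p_i\quad(i<j).
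$$
By (1), $p_j=N^{ch-1}/(2k)\le1/(2k)$. The top labels share the remaining probability equally, so each has probability at least $1/4\ge p_j$.

We describe a script under which each answer, conditioned on the earlier rounds, is wrong with probability $O_k(N^{-c})$. For small $\varepsilon$ this gives property 1.

**Rounds $i<j$.** Expose all elements with labels in layer $i$, together with their labels. Answer $1$ exactly when the query contains all labels of layers $1,\dots,i$.

Before this round, the unexposed elements have independent labels, conditioned on avoiding layers $1,\dots,i-1$. This conditioning preserves ratios of the remaining probabilities. An answer is wrong only if the query contains all labels of layer $i$ and misses a later label or a top label. By Lemma 4, this has probability at most $k\,m_i!\,N^{-c}$.

**Round $j$.** Expose layer $j$. The remaining elements carry top labels. *Mask* each of them independently with a probability $\delta\le1/2$, chosen below. Expose the set of masked elements and the labels of the unmasked ones.

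Call a query $S$ *critical* if it contains all labels of layers $1,\dots,j$, but some top label is absent from its unmasked elements. The true answer to any other query is determined by the exposed information, and the script gives it. Let $w(S)$ be the number of masked elements of $S$ if $S$ is critical, and $0$ otherwise. Conditioned on the earlier rounds,
$$
\mathbb E\,w(S)=O_k(\delta N^{-y}). \tag{2}
$$

To see this, let $m=m_j$, and let $u$ be the number of elements of $S$ unexposed before round $j$. These elements are independent, and each of them

- has a given label of layer $j$ with probability at most $2p_j\le N^{ch-1}$;
- is masked with probability at most $\delta$;
- is unmasked and has a given top label with probability at least $1/8$.

Sum over the absent top label, the masked element being counted, and one element for each label of layer $j$. This gives
$$
\mathbb E\,w(S)\le 2\,u^{m+1}\,\delta\,N^{-y}\,(7/8)^{u-m-1}.
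$$
The factor $u^{m+1}(7/8)^{u-m-1}$ is bounded in terms of $k$, which proves (2).

The treatment of critical queries depends on which term attains the minimum in (1).

*Case 1: $ct\le\lambda$.* Take $\delta=\frac12N^{ct-1}$ and answer $0$ to every critical query. This answer is wrong only if $w(S)\ge1$. Since $c+ct\le1+y$, the bound (2) shows that this has probability $O_k(N^{-c})$.

Let $U$ be the set of masked elements. Its size is binomial with mean at least $n\delta/2\ge AN^{ct}$. By the Chernoff bound, $|U|\ge\frac A4N^{ct}$ except with probability $e^{-A/4}\le0.01$.

*Case 2: $ct>\lambda$.* Then $\lambda<1$, so $L=n^\lambda$. Take $\delta=1/2$. Expose the labels of all masked elements that lie in critical queries, and answer truthfully. Since $c+\lambda\le1+y$, the bound (2) shows that the expected number of elements exposed in this way is
$$
O_k(qN^{-y})=O_k(\varepsilon n^\lambda N^{1-\lambda})=O_k(\varepsilon n).
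$$
With probability at least $0.98$, at least $n/5$ elements are masked and at most $n/20$ of them are exposed. Let $U$ be the set of masked elements that remain unexposed. On this event $|U|\ge n/8\ge\frac A4N^{ct}$.

In both cases, the choice of labels to expose depended only on information already exposed. So the labels on $U$ remain independent and uniform over the two top labels.

**The last $t$ rounds.** In each round, every element of $U$ stays in $U$ independently with probability $\kappa=N^{-c}$. Expose the elements that leave, with their labels. Answer each query $S$ by $\zeta(S\setminus U)$, using the new set $U$.

This answer is wrong only if $S$ contains an element that stays, and some top label is absent from the elements of $S$ that have just left. Apply Lemma 4 with $m=1$ to the symbols "stays" and "leaves with this top label". The probability of a wrong answer is at most
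$$
2\cdot\frac{\kappa}{\kappa+(1-\kappa)/2}\le4N^{-c}.
$$

Each element stays through all $t$ rounds with probability $N^{-ct}$. If $|U|\ge\frac A4N^{ct}$ after round $j$, then $U$ ends empty with probability at most $e^{-A/4}\le0.01$. This gives property 2. ∎

## 4 A Matching Algorithm

For the analysis, order the clusters $C_1,\dots,C_k$ so that their sizes satisfy $s_1\le\dots\le s_k$. A *scale* is a power of two in $[1,n]$. There are $J=\lfloor\log_2n\rfloor+1\ge\ln n$ scales. Put $B=100k^2J^2$. A random set of *density* $p$ contains each element independently with probability $p$.

The algorithm has a parameter $R$, which is a power of two satisfying
$$
1\le R\le n^{k+3},\qquad RL\ge n.
$$
It maintains a set $T$, initially empty, and stores for each $v\in T$ a set $K_v$ that is meant to be a key for the cluster of $v$.

Each round consists of three groups of queries, called *discovery*, *scan* and *refinement*. They are submitted together, and all use $T$ and the stored keys as they stand at the start of the round. After round $r$, the algorithm outputs the survivor if there is only one, and reports failure otherwise. Hence it never outputs a wrong partition.

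All probabilities below are over the coins of the current round, and $n$ is sufficiently large.

### 4.1 Discovering Keys

To draw a *candidate*, choose a uniform scale $\sigma$ and a set $S$ of density $1-k^{-1/\sigma}$, and return $T\cup S$. For a cluster $C_a$ missed by $T$, define
$$
\pi_a(T)=\max\Bigg\{\prod_{b<a:\ C_b\cap T=\emptyset}\frac{s_b}{s_a},\ \ k^{-2s_a/s}\Bigg\},
$$
where $s$ is the smallest size of a cluster missed by $T$. The second term is used only in Section 5.

**Lemma 7.** *If $T$ misses $C_a$, a candidate is a key for $C_a$ with probability at least $\pi_a(T)/(3k^2J)$.*

*Proof.* Given $\sigma$, the set $S$ misses $C_b$ with probability $k^{-s_b/\sigma}$, independently over $b$. By concavity, $1-k^{-x}\ge(1-1/k)\min\{1,x\}$ for $x\ge0$.

If $\sigma\le s_a<2\sigma$, then $S$ misses $C_a$ with probability at least $k^{-2}$. It meets each other cluster $C_b$ with probability at least $(1-1/k)\min\{1,s_b/s_a\}$.

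If $\sigma\le s<2\sigma$, then $S$ misses $C_a$ with probability at least $k^{-2s_a/s}$. It meets each other cluster missed by $T$ with probability at least $1-1/k$.

Each scale has probability $1/J$, and $(1-1/k)^{k-1}\ge1/3$. ∎

**Discovery queries.** Draw the following sets independently:

- a list of $BR$ candidates $W$;
- $B$ sets $Y$, each of density $1/(2\sigma)$ for its own uniform scale $\sigma$;
- $B$ sets $Z$ of density $1/2$.

Query every set $W\cup(Y\cap Z)$ exactly $2\ell+1$ times, so that the majority answer is correct. *Accept* a triple $(W,Y,v)$ with $v\in Y$ if, for all $B$ sets $Z$,
$$
\zeta(W\cup(Y\cap Z))=1\iff v\in Z. \tag{3}
$$
For each $v\notin T$ that occurs in an accepted triple, add $v$ to $T$ and store $K_v=(W\cup Y)\setminus\{v\}$ for one such triple.

**Lemma 8.** *With probability at least $1-n^{-3}$, the following hold.*

*(a) Every newly stored $K_v$ is a key for the cluster of $v$, and at most $kB$ elements are added to $T$.*

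*(b) Suppose $T$ misses $C_a$ and $\pi_a(T)\ge1/M$, where $M\le R$ is a power of two. Then one of the first $BM$ candidates is a key for $C_a$, and an element of $C_a$ is added to $T$.*

*Proof.* (a) Suppose $(W\cup Y)\setminus\{v\}$ is not a key for the cluster of $v$. Then either $\zeta(W\cup Y)=0$, or $W\cup Y$ contains another element $u$ of that cluster. In the first case, (3) holds for a random $Z$ with probability $1/2$. In the second case, once $u\in Z$, the answer does not depend on whether $v\in Z$. So (3) holds with probability at most $3/4$.

Some such triple is therefore accepted with probability at most $B^2Rn(3/4)^B\le n^{-4}$. In every other triple, $v$ is the only element of its cluster in $Y$. So each $Y$ contributes at most $k$ elements to $T$.

(b) It is enough to treat the smallest admissible $M$ for each $a$. By Lemma 7, the first $BM$ candidates include a key $W$ for $C_a$ except with probability $e^{-B/(3k^2J)}\le n^{-33}$.

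Using the scale with $\sigma\le s_a<2\sigma$, a set $Y$ meets $C_a$ in exactly one element with probability at least
$$
\frac1J\cdot\frac{s_a}{2\sigma}\Big(1-\frac1{2\sigma}\Big)^{s_a-1}\ge\frac1{6J}.
$$
So some $Y$ satisfies $Y\cap C_a=\{v\}$ for some $v$, except with probability $e^{-B/(6J)}\le n^{-33}$. The triple $(W,Y,v)$ is then accepted. A union bound over $a$ finishes the proof. ∎

### 4.2 Scanning

Let $\mathcal H$ be a $k$-partition. Assign each cluster of $\mathcal H$ an index in $[k]$, with repetitions allowed, and let $H_a$ be the union of the clusters with index $a$. The *impurity* of $\mathcal H$ is the minimum of $\sum_a|C_a\setminus H_a|$ over all assignments.

The impurity is an integer between $0$ and $n$. If it is $0$, then $\mathcal H$ refines $\mathcal C$. Both have $k$ clusters, so $\mathcal H=\mathcal C$.

**Scan queries.** A *level* is a power of two $M$ with $1\le M\le R$ and $RL/M\ge n$. At level $M$, we scan the stored keys and the first $BM$ candidates of the round. To scan $W$, query $W\cup\{x\}$ exactly $g_M=\lceil 2RL/(Mn)\rceil$ times for each $x\in V$.

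**Lemma 9.** *If the sets scanned at level $M$ include keys $W_1,\dots,W_{k-1}$ for $C_1,\dots,C_{k-1}$, then after the round every survivor has impurity less than $nM/R$.*

*Proof.* Let $\mathcal H$ be a survivor. For $a<k$, the set $F_a=\{x:\zeta_{\mathcal H}(W_a\cup\{x\})=1\}$ is a union of clusters of $\mathcal H$. The corresponding set for $\mathcal C$ is $C_a$. Hence
$$
\sum_{a<k}|F_a\triangle C_a|\le\frac{2\ell}{g_M}<\frac{nM}R.
$$
Give each cluster of $\mathcal H$ the least index $a$ for which it lies in $F_a$, or the index $k$ if there is none. Every element outside $\bigcup_a(F_a\triangle C_a)$ receives its true index. ∎

### 4.3 Refining

**Refinement queries.** Choose any current survivor $\mathcal H$. Let $\mathcal K$ consist of the stored keys and the set $T$. For each $K\in\mathcal K$, do the following.

1. Query $K$, and $K\cup\{v\}$ for every $v\in T$, each $2\ell+1$ times.
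2. For every union $H$ of clusters of $\mathcal H$ (including the empty union) and every scale $\sigma$, draw $BRL$ independent subsets $X$ of $V\setminus H$ of density $1/(4\sigma)$. Query each $K\cup X$ once.

**Lemma 10.** *Suppose $T$ meets $C_1,\dots,C_{k-1}$, all stored keys are correct, and $\mathcal H$ has impurity at most $d$, where $1\le d\le n$. With probability at least $1-n^{-3}$, every survivor after the round has impurity less than $d/R$.*

*Proof.* For each cluster $C_a$ met by $T$, choose $v_a\in T\cap C_a$ and let $W_a=K_{v_a}$. If $T$ misses $C_k$, let $W_k=T$. Then $W_a\in\mathcal K$ is a key for $C_a$, for every $a\in[k]$.

**Aligning the clusters.** Consider a $k$-partition $\mathcal D$ that agrees with $\mathcal C$ on the queries of step 1, as every survivor must. Whenever $v_a$ is defined, $\zeta_{\mathcal D}(W_a)=0$ and $\zeta_{\mathcal D}(W_a\cup\{v_a\})=1$. So in $\mathcal D$, the set $W_a$ is a key for the cluster $D_a$ containing $v_a$. These clusters are distinct, because $\zeta_{\mathcal D}(W_a\cup\{v_b\})=0$ for $b\ne a$.

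If $v_k$ is undefined, then $T$ meets $D_1,\dots,D_{k-1}$ and $\zeta_{\mathcal D}(T)=0$. So $W_k=T$ is a key for the remaining cluster $D_k$. In either case, a query $W_a\cup X$ distinguishes $\mathcal C$ from $\mathcal D$ whenever $X$ meets exactly one of $C_a$ and $D_a$.

Let $d'$ be the number of elements whose indices in $\mathcal C$ and $\mathcal D$ differ. The impurity of $\mathcal D$ is at most $d'$, and at most $(nk)^{d'}\le n^{2d'}$ partitions have a given value of $d'$. We show that all those with $d'\ge d/R$ are eliminated.

**One query.** Fix an assignment $H_1,\dots,H_k$ with $\sum_a|C_a\setminus H_a|\le d$. An element of $C_a\cap D_b$ with $a\ne b$ lies outside at least one of $H_a$ and $H_b$. So for some $a$, the set
$$
E=(C_a\triangle D_a)\setminus H_a
$$
has at least $d'/k$ elements. Order $E$ with the elements of $D_a\setminus C_a$ first.

Take the scale with $\sigma\le d<2\sigma$, and let $X\subseteq V\setminus H_a$ have density $p=1/(4\sigma)$. Then $1/(4d)\le p\le1/(2d)$. Suppose that $X$ meets $E$, that $x$ is the first element of $X\cap E$, and that $X\setminus\{x\}$ misses $C_a$. There are two possibilities.

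- If $x\in D_a\setminus C_a$, then $X$ meets $D_a$ and misses $C_a$.
- If $x\in C_a\setminus D_a$, then $X$ misses $D_a\setminus C_a$ by the choice of order. So $X$ meets $C_a$ and misses $D_a$.

Given $x$, the set $X\setminus\{x\}$ misses $C_a$ with probability at least $1-pd\ge1/2$. Thus the query distinguishes the two partitions with probability at least
$$
\tfrac12\big(1-(1-p)^{|E|}\big)\ge\tfrac14\min\{1,p|E|\}\ge\frac1{16k}\min\{1,d'/d\}.
$$

**All queries.** The quantity $RL\min\{1,d'/d\}$ is at least $L$, because $d'\ge d/R$. It is at least $d'$, because $RL\ge n\ge\max\{d,d'\}$. Among the $BRL$ queries with these parameters, the expected number of distinguishing queries is therefore
$$
\nu\ge\frac B{16k}\max\{L,d'\}\ge12J^2\max\{L,d'\}.
$$
For $\mathcal D$ to survive, their number must be at most $2\ell\le\nu/2$. By the Chernoff bound, this has probability at most $e^{-\nu/8}\le n^{-6d'}$. Summing over $\mathcal D$ gives at most $\sum_{d'\ge1}n^{-4d'}\le n^{-3}$. ∎

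### 4.4 Upper Bound on $q_r(n,k,\ell)$

Let $R$ be the power of two with $2n^\theta<R\le4n^\theta$. We have $RL\ge n$ because $\theta\ge1-\lambda$. Write $R=2n^c$. Then $c>\theta$, so $c$ is feasible for no profile.

**Number of queries.** The algorithm reports failure if $|T|$ ever exceeds $rkB$. In one round:

- discovery uses at most $2B^3RL$ queries;
- each of the $O(kJ)$ levels of the scan uses at most $3(|T|+B)RL$;
- refinement uses at most $2(|T|+1)^2L+(|T|+1)2^kJBRL$.

The total is $O_{k,r}(Ln^\theta\log^6n)$.

**Correctness.** With probability at least $1-2rn^{-3}\ge1-1/n$, the conclusions of Lemmas 8 and 10 hold in every round to which they apply. Assume this.

Let $T_i$ be the set $T$ at the start of round $i$. Let $a_i$ be the least index of a cluster missed by $T_i$, or $k+1$ if there is none. Thus $a_1=1$. For each cluster $C_a$ missed by $T_i$,
$$
\pi_a(T_i)\ge(s_{a_i}/s_a)^{a-a_i}. \tag{4}
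$$
If $a_{i+1}\le k$, then Lemma 8(b) gives $\pi_{a_{i+1}}(T_i)<1/R$. Together with (4), this implies
$$
a_{i+1}>a_i\qquad\text{and}\qquad s_{a_{i+1}}>R^{1/(a_{i+1}-a_i)}\,s_{a_i}. \tag{5}
$$

Let $j\le r$ be the last round with $a_j\le k-1$. Put $m_i=a_{i+1}-a_i$ for $i<j$, and $m_j=k-1-a_j$. This is a profile. By (5), $n\ge s_{a_j}\ge n^{ch}$, so $ch\le1$. Write $y=m_j(1-ch)$. By (4), every $C_a$ with $a<k$ that is missed by $T_j$ satisfies
$$
\pi_a(T_j)\ge(s_{a_j}/n)^{m_j}\ge n^{-y}. \tag{6}
$$

In each of the last $t=r-j$ rounds, $T$ meets $C_1,\dots,C_{k-1}$. By Lemma 10, each of these rounds divides the largest impurity of a survivor by at least $R$. It is therefore enough to show that every survivor has impurity less than $R^t$ after round $j$.

If $ct>1$, this holds because $n<R^t$. Otherwise, since $c$ is not feasible, the last inequality of (1) fails:
$$
c+\min\{ct,\lambda\}>1+y. \tag{7}
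$$
In particular $y<c$. Let $M$ be the power of two with $n^y\le M<2n^y$. Then $M<R$, and (7) gives $RL/M>n^{c+\lambda-y}>n$. So $M$ is a level.

The sets scanned at level $M$ in round $j$ include keys for all of $C_1,\dots,C_{k-1}$. Indeed, clusters met by $T_j$ have stored keys, and the others have keys among the first $BM$ candidates by (6) and Lemma 8(b). By Lemma 9 and (7), every survivor then has impurity less than
$$
nM/R<n^{1+y-c}<n^{ct}\le R^t.
$$
This completes the proof of Theorem 1. ∎

## 5 Growing Numbers of Clusters

We now prove Theorem 3. Write $\tau=\log_kn\ge2$.

*Proof of (a).* Use only discovery queries, with $R$ the power of two in $[n^4,2n^4)$. Each round uses $Ln^{O(1)}$ queries. Lemma 8 and inequality (5) do not require $k$ to be fixed.

Suppose some cluster is still missed after $i$ rounds. The $i$ increments of the sequence $a_1,\dots,a_{i+1}$ sum to at most $k$, so their reciprocals sum to at least $i^2/k$. By (5), $n\ge R^{i^2/k}$, and hence $i\le\sqrt k$.

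Moreover, $s_{a_{i'+1}}>2\tau s_{a_{i'}}$ for each $i'\le i$. Otherwise the second term in the definition of $\pi_{a_{i'+1}}(T_{i'})$ would be at least $k^{-4\tau}=n^{-4}\ge1/R$. Hence $(2\tau)^i\le n$.

Together these give $i\le r^*$. So after $\lfloor r^*\rfloor+1$ rounds, with high probability, $T$ meets every cluster. In one more round, query $K_v\cup\{x\}$ exactly $2\ell+1$ times for all $v\in T$ and $x\in V$. The majority answers reveal every cluster. ∎

*Proof of (b).* Let $\varepsilon\le1/12$ and $r\le\varepsilon r^*$. Put $m=\lfloor(k-2)/r\rfloor$ and $\rho=n^{1/(3r)}$. Then $m\ge k/(2r)\ge\sqrt k$. Since $k\le\sqrt n$, the quantity $N$ of Section 3 satisfies $N\ge n^{1/3}=\rho^r$ for large $n$.

Split $k-2$ labels into $r$ layers of at least $m$ labels each. Give each label of layer $i$ probability $p_i=\rho^{i-1}/(2kN)$. The two top labels share the rest, so each has probability at least $1/4\ge\rho p_r$.

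In all $r$ rounds, use the script that Lemma 6 uses before round $j$. It never exposes a top label. By Lemma 4, each answer is wrong with probability at most $k\binom{m+\rho}{m}^{-1}$. Lemma 5 gives
$$
q_r(n,k,\ell)\ge\frac L{100k}\binom{m+\rho}m.
$$

If $\rho\ge m^2$, then
$$
\binom{m+\rho}m\ge(\rho/m)^m\ge\rho^{m/2}\ge n^{k/(12r^2)}\ge n^{1/(12\varepsilon^2)}.
$$

If $\rho<m^2$, let $z=\lfloor\rho^{1/4}\rfloor\le\sqrt m$. Then
$$
\binom{m+\rho}m\ge\binom{m+z}z\ge(m/z)^z\ge k^{z/4}=n^{z/(4\tau)}.
$$
The bound $r\le\varepsilon\log n/\log(2\tau)$ gives $\rho\ge(2\tau)^{1/(3\varepsilon)}$, and so $z\ge2^{1/(12\varepsilon)-1}\tau$.

In both cases the exponent of $n$ exceeds $b+1$ once $\varepsilon$ is small in terms of $b$. Since $100k\le n$, the claim follows. ∎

## 6 Conclusion and Future Directions

For fixed, known $k$ and fixed $r$, Theorem 1 gives the randomized query complexity of the oracles $\zeta$ and $\gamma$ for every number of errors, up to a factor $O(\log^6n)$. We have not tried to optimize this factor.

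Our lower bounds also apply to deterministic algorithms and to algorithms that do not know $k$, but we do not know whether they are tight in those settings. The corresponding trade-offs for the other two oracles of [8], $\beta$ and $\eta$, are a natural next question.

## Appendix A: Proof of Corollary 2

We repeatedly use the fact that $i$ positive numbers with sum $s$ have reciprocals summing to at least $i^2/s$.

**Order of the exponent.** We first show that, for every $\lambda$, the largest feasible number is $\Theta(1/r+k/r^2)$. For $r=1$ it equals $k-1$.

Let $r\ge2$ and let $c>0$ be feasible. Then $t\le1/c$ and $(j-1)^2/k\le h\le1/c$. So $r-1\le1/c+\sqrt{k/c}$, which gives
$$
c\le\max\left\{\frac2{r-1},\ \frac{4k}{(r-1)^2}\right\}.
$$
Conversely, $1/r$ is always feasible, and this is enough when $k-2<r$. Otherwise take $j=r$ and all $m_i\ge m=\lfloor(k-2)/r\rfloor$. For $c=m/r$ we have $ch\le1-1/r$ and $m_r(1-ch)\ge c$. So this $c=\Omega(k/r^2)$ is feasible.

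**Part (a).** A feasible $c>1$ requires $t=0$. Then (1) does not involve $\lambda$, and it reads
$$
ch\le1,\qquad c\le\frac{1+m_r}{1+m_rh}.
$$
The last fraction exceeds $1$ exactly when $m_r\ge1$ and $h<1$. In that case the second inequality implies the first, and the fraction equals $(1+1/m_r)/\sum_{i\le r}(1/m_i)$. This proves the formula.

Now let $k\ge4$. If $r=1$, the exponent is $k-1>1$. Let $r\ge2$. If $k-3\le(r-1)^2$, then $m_r\ge1$ forces $h\ge1$, so the exponent is $1$. If $k-3>(r-1)^2$, take $m_1=r$ and $m_i=r-1$ for $1<i<r$. Then $h<1$ and $m_r\ge1$, so the exponent exceeds $1$.

**Part (b).** The exponent $\theta$ is non-increasing in $\lambda$, and feasibility of a number $c>1$ does not depend on $\lambda$. So if $c=1$ is feasible at $\lambda=1$, then $\theta$ is independent of $\lambda$, and repetition is optimal by Theorem 1. Otherwise $\theta(k,r,1)<1=\theta(k,r,0)$, and repetition loses a power of $n$ when $\ell\ge n$.

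At $c=\lambda=1$, condition (1) reads $h\le1$, $t\le1$ and $t\le m_j(1-h)$. Whether $t=0$ or $t=1$, this requires that $m_1,\dots,m_{r-1}$ be positive with reciprocals summing to at most $1$. That forces $k-2\ge(r-1)^2$. Conversely, if $k-2\ge(r-1)^2$, take $j=r$ and $m_1=\dots=m_{r-1}=r-1$.

**Part (c).** If $q_r(n,k,\lfloor\varphi q\rfloor)\le q$, then Theorem 1 and the monotonicity of $\theta$ give $q=\Omega_k(\varphi q\,n^{\theta(k,r,1)})$. Hence $\varphi=O_k(n^{-\theta(k,r,1)})$. Conversely, the fraction $n/q_r(n,k,n)$ is tolerable, and it matches this bound up to logarithmic factors.

Finally, $\theta\ge1/r$ and the constant in the lower bound does not depend on $r$. So $\varphi=O_k(n^{-1/r})$ uniformly in $r$, and a constant $\varphi>0$ requires $r=\Omega(\log n)$. ∎
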